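\documentclass[pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Qt}{\tilde Q_{\lambda}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{When global optimization can avoid merging and splitting communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Multiresolution modularity merges small communities or splits large ones when their sizes are broadly distributed. Lancichinetti and Fortunato conjectured that no method based on global optimization escapes this problem. We show that, in their setting, the conjecture fails already for Potts models: it suffices to take a two-step random walk as the null model of modularity. Suppose that every vertex has at most a fraction $\mu$ of its edges outside its community, and that every community has spectral gap $\delta$. If $\mu<(\sqrt2-1)\delta$, the planted partition is the only optimum with connected clusters, in a window of resolutions that does not depend on the number or sizes of the communities. It can be found in polynomial time. On benchmark graphs with random external edges, recovery extends to every mixing parameter below $1$, provided that degrees are large enough, communities are good enough expanders and none takes too large a share of the graph. The assumption that all vertices belong to communities cannot be dropped: a bounded number of homeless vertices can bring back the two biases for every Potts model of finite range with positive cohesion.
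\end{abstract}

\maketitle

\section{Introduction}

Many networks consist of groups of vertices that are well connected inside and loosely attached to the rest. The usual way to find these communities is to maximize a quality function over all partitions of the graph, most often the modularity of Newman and Girvan~\cite{newman}. Modularity has a resolution limit, which makes it join small communities even when a single edge runs between them~\cite{fb}. Several variants with a tunable resolution have been proposed~\cite{rb,afg,rn,traag}. All of them are Potts models, that is, sums of couplings over the pairs of vertices that share a cluster.

Lancichinetti and Fortunato~\cite{lf} showed that tuning does not cure the problem (see also Refs.~\cite{xiang,krings}). A resolution high enough to separate small cliques breaks a random subgraph whose total degree exceeds, roughly, the square of theirs. On LFR benchmark graphs~\cite{lfr} with broadly distributed community sizes, all the multiresolution methods that they tested failed, even for well separated communities. They conjectured that simultaneous merging and splitting is inevitable for methods based on global optimization. They also asked for the structural limits of whole classes of methods to be identified and, if possible, removed.

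The map equation was later found to have a resolution limit too~\cite{kr}, while a local rule based on common neighbors provably recovers dense enough communities of heterogeneous sizes~\cite{gd}. Two other lines of work are closer to ours. Patelli, Gabrielli and Cimini~\cite{patelli} proposed random walks of finite length as null models and observed an improved resolution on rings of cliques. The function that we study is one of theirs, with a resolution parameter added; we know of no recovery theorem for it. Guarantees that do not depend on community sizes are known for the ratio cut, when the number of communities is given. On regular graphs, with $\mu$ and $\delta$ as in the abstract, the planted partition minimizes the ratio cut if $\mu<\delta/2$~\cite{bds}, and a semidefinite program finds it if $\mu<\delta/4$~\cite{ls}. In the problem of Ref.~\cite{lf}, however, the quality function must choose the number of clusters.

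The conjecture is informal, and we first read it in the setting where it arose: every vertex belongs to a community and has a controlled fraction of external edges, and communities are expanders, as cliques and typical random regular graphs are. There it is false, even within the Potts class. The two-step null model recovers any number of communities of any sizes, however the external edges are placed, if $\mu<(\sqrt2-1)\delta$ (Theorem~\ref{t1}). No method can do so in general at $\mu=\delta/2$. If the external edges are random, any mixing parameter below $1$ is allowed, under conditions on the degrees, the expansion and the largest community (Theorem~\ref{t2}).

The answer changes if a few vertices belong to no community. Then the square law of Ref.~\cite{lf} holds, in the worst case, for all Potts models of finite range that charge a positive cost per vertex for detaching a group from a regular tree (Theorem~\ref{t3}). Even this obstacle is not due to global optimization as such, since a function outside the Potts class avoids it for well separated expanders (Proposition~\ref{p2}).

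Section~\ref{s2} treats arbitrary external edges, Section~\ref{s3} benchmark graphs and Section~\ref{s4} homeless vertices. Section~\ref{s5} contains the conclusions.

\section{Merging and splitting with a two-step null model}
\label{s2}

\subsection{Two-step modularity}

We consider undirected graphs with $N$ vertices, adjacency matrix $A$, degrees $k_v=\sum_uA_{uv}>0$ and total degree $2M$. Multiple edges and loops are allowed. For sets of vertices we write $\vol S=\sum_{v\in S}k_v$, $e(S,T)=\sum_{u\in S,v\in T}A_{uv}$ and $\cut S=e(S,S^c)$. The groups of the planted partition are called \emph{communities}, those of a candidate partition \emph{clusters}.

Let $X_{uv}=1$ if $u$ and $v$ share a cluster, and $X_{uv}=0$ otherwise. The ansatz of Reichardt and Bornholdt~\cite{rb} is $\frac1{2M}\sum_{u,v}(A_{uv}-\lambda p_{uv})X_{uv}$, where $\lambda>0$ is the resolution. Multiresolution modularity has $p_{uv}=k_uk_v/2M$. We take instead
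\begin{equation}
\Qt=\frac1{2M}\sum_{u,v}\Big(A_{uv}-\lambda\sum_w\frac{A_{uw}A_{wv}}{k_w}\Big)X_{uv}.
\label{Q}
\end{equation}
This null model also preserves the degrees. Non-adjacent vertices never attract each other, so replacing a cluster by its connected components cannot lower $\Qt$. We say that $\Qt$ \emph{recovers} a partition if that partition is the only maximizer with connected clusters.

Assign orthonormal vectors to the clusters and let $f(v)$ be the vector of the cluster of $v$, so that $X_{uv}=f(u)\cdot f(v)$. More generally, call a family of unit vectors $f(v)$ \emph{admissible} if their scalar products satisfy
\begin{equation}
X_{uv}\ge0,\qquad X_{uv}+X_{vw}-X_{uw}\le1\qquad\text{for all }u,v,w.
\label{adm}
\end{equation}
Every partition is admissible. Put $\langle f,f'\rangle=\sum_vk_v\,f(v)\cdot f'(v)$, with norm $\|\cdot\|$, and $Pf(v)=k_v^{-1}\sum_uA_{uv}f(u)$. Then $2M\Qt=\langle f,Pf\rangle-\lambda\|Pf\|^2$ and $\|f\|^2=2M$. Completing the square, we see that maximizing $\Qt$ amounts to minimizing
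\begin{equation}
E(f)=\|Pf-(1-\theta)f\|^2,\qquad \theta=1-\frac1{2\lambda}.
\label{E}
\end{equation}

Now fix a planted partition, and let $C(v)$ be the community of $v$. For $C\ne C(v)$ let $q_{vC}=e(\{v\},C)/k_v$. The mixing of $v$ is $\mu_v=\sum_{C\neq C(v)}q_{vC}$. We put $\mu=\max_v\mu_v$ and $\nu=\max_{v,C}q_{vC}$, so $\nu\le\mu$. A community $C$ has \emph{gap} $\delta>0$ if
\begin{equation}
\frac12\sum_{u,v\in C}A_{uv}\,[\varphi(u)-\varphi(v)]^2\ge\delta\sum_{v\in C}k_v\varphi(v)^2
\quad\text{whenever }\sum_{v\in C}k_v\varphi(v)=0.
\label{gap}
\end{equation}
We assume that all communities have gap $\delta$. In particular they are connected. If the random walk on the subgraph $C$ has second largest eigenvalue at most $\omega$, one can take $\delta=(1-\mu)(1-\omega)$, because internal degrees are at least $(1-\mu)k_v$. For cliques $\omega<0$. By Friedman's theorem~\cite{friedman}, a random regular graph of fixed degree $k$ has $\omega\le2\sqrt{k-1}/k+o(1)$ with probability tending to $1$.

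We compare an admissible $f$ with the planted partition. Define
\begin{equation}
h(v)=\frac1{k_v}\sum_{u\in C(v)}A_{uv}[f(v)-f(u)],\qquad
b_C(v)=\frac1{k_v}\sum_{u\in C}A_{uv}f(u),\qquad b(v)=\sum_{C\ne C(v)}b_C(v),
\end{equation}
and
\begin{equation}
x_v=h(v)\cdot f(v),\quad y_v=b(v)\cdot f(v),\quad I=\sum_vk_vx_v,\quad U=\sum_vk_vy_v .
\end{equation}
The last four quantities are nonnegative. For a partition, $I/2$ is the number of internal edges that it cuts, and $U/2$ is the number of external edges that it leaves inside clusters. Thus $I$ measures splitting and $U$ measures merging.

With $\tau_v=\theta-\mu_v$ we have $Pf(v)-(1-\theta)f(v)=\tau_vf(v)-h(v)+b(v)$. For the planted partition this vector has squared length $\tau_v^2+\sum_Cq_{vC}^2$. Hence $E(f)$ exceeds the planted value by
\begin{equation}
\Delta=\|h\|^2-\Sigma+\sum_vk_v\big[2\tau_v(y_v-x_v)-2h(v)\cdot b(v)+m_v\big],
\label{Delta}
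\end{equation}
where
\begin{equation}
\Sigma=\sum_vk_v\sum_{C}\big(q_{vC}^2-|b_C(v)|^2\big),\qquad
m_v=\sum_{C\ne C'}b_C(v)\cdot b_{C'}(v),
\end{equation}
and $C,C'$ run over the communities other than $C(v)$.

\subsection{The cost of splitting}

Let $\hat f$ be obtained from $f$ by subtracting its degree-weighted mean on each community. The weighted mean of $h$ on each community is zero, since $A$ is symmetric. Applying Eq.~(\ref{gap}) to each coordinate, we get
\[
I=\langle \hat f,h\rangle=\frac12\sum_C\sum_{u,v\in C}A_{uv}|f(u)-f(v)|^2\ge\delta\|\hat f\|^2 .
\]
The Cauchy--Schwarz inequality gives $I^2\le\|\hat f\|^2\|h\|^2\le I\|h\|^2/\delta$, that is,
\begin{equation}
\|h\|^2\ge\delta I .
\label{split1}
\end{equation}
If the graph is a single community, then $\Delta=\|h\|^2-2\theta I\ge(\delta-2\theta)I$. So a graph with gap larger than $2\theta$ is not split, whatever its size.

Splitting a community also affects its outside neighbors, through $\Sigma$. Let $u$ be the endpoint of a uniformly random edge from $v$ to $C$. Since $f(u)$ is a unit vector, $q_{vC}^2-|b_C(v)|^2$ equals $q_{vC}^2$ times the variance of $f(u)$. This variance is at most the mean of $|\hat f(u)|^2$. Therefore
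\begin{equation}
\Sigma\le\sum_v\sum_{C\ne C(v)}q_{vC}\sum_{u\in C}A_{uv}|\hat f(u)|^2\le\mu\nu\|\hat f\|^2\le\frac{\mu\nu}{\delta}\,I .
\label{split2}
\end{equation}

\subsection{The cost of merging}

Consider first two communities $C$ and $C'$ whose vertices all have mixing $\mu$, and suppose that no outside vertex is adjacent to both. By Eq.~(\ref{Q}), merging them changes $2M\Qt$ by
\begin{equation}
2e(C,C')\,[1-2\lambda(1-\mu)].
\label{pair}
\end{equation}
The sign does not depend on their sizes. Each edge between them creates paths of length two across the boundary, and for $\theta>\mu$ the repulsion along these paths outweighs the edge.

In a general configuration merging and splitting interact, through the term $h\cdot b$. The second condition in Eq.~(\ref{adm}) says that $[f(v)-f(u)]\cdot[f(v)-f(w)]\ge0$. We sum this over the internal neighbors $u$ and the external neighbors $w$ of $v$, and obtain $h(v)\cdot[\mu_vf(v)-b(v)]\ge0$. The first condition gives $m_v\ge0$. Thus
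\begin{equation}
2\tau_v(y_v-x_v)-2h(v)\cdot b(v)+m_v\ge2(\theta-\mu)y_v-2\theta x_v .
\label{merge}
\end{equation}

\subsection{Condition for the removal of both biases}

Inserting Eqs.~(\ref{split1}), (\ref{split2}) and (\ref{merge}) in Eq.~(\ref{Delta}), we find for every admissible $f$
\begin{equation}
\Delta\ge\Big(\delta-\frac{\mu\nu}{\delta}-2\theta\Big)I+2(\theta-\mu)U .
\label{main}
\end{equation}

\begin{theorem}
\label{t1}
Let a graph be partitioned into communities with gap $\delta$, and suppose that
\begin{equation}
\mu<1-\frac1{2\lambda}<\frac12\Big(\delta-\frac{\mu\nu}{\delta}\Big).
\label{window}
\end{equation}
Such $\lambda$ exist whenever $\mu<(\sqrt2-1)\delta$. Let $\kappa>0$ be a lower bound on the two coefficients in Eq.~(\ref{main}).
\begin{enumerate}
\item[(a)] $\Qt$ recovers the planted partition.
\item[(b)] Given $\lambda$ and $\kappa$, the partition can be computed in time polynomial in the input size and $\log(1/\kappa)$.
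\item[(c)] If $n$ edges between distinct vertices are added or removed arbitrarily, every maximizer on the new graph misclassifies at most $4n/\kappa$ of the original edges as internal or external.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\nu\le\mu$, the window is nonempty if $\delta^2-2\mu\delta-\mu^2>0$, which is the stated condition. Inside the window, $\Delta\ge\kappa(I+U)$.

(a) A maximizer has $I=U=0$. It cuts all external edges and no internal edge, so its connected clusters are the communities.

(b) $\Qt$ is linear in $X$. Its maximization over positive semidefinite matrices with unit diagonal that obey Eq.~(\ref{adm}) is a semidefinite program. The feasible set is bounded and has the interior point $X_{uv}=1/2$ $(u\ne v)$, so the ellipsoid method finds an admissible solution with $\Delta<\kappa$ in the stated time. Then $I+U<1$. This forces $X_{uv}>1/2$ on internal edges and $X_{uv}<1/2$ on external ones.

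(c) Fix a partition. Adding an edge $uv$ changes the contribution of $v$ to $E$ by
\[
|f(u)-(1-\theta)f(v)|^2-\frac{k_v}{k_v+1}|f(u)-Pf(v)|^2,
\]
where isolated vertices are understood to contribute zero. Both terms lie in $[0,2]$. So $n$ changes alter $E$ by at most $4n$, and a new maximizer has $\Delta\le8n$ on the original graph. It misclassifies $(I+U)/2\le4n/\kappa$ edges.
\end{proof}

The constant $\sqrt2-1\approx0.414$ cannot be raised above $1/2$ by any method, as an example from Ref.~\cite{bds} shows. Arrange four cliques of $n$ vertices in a ring and join consecutive ones completely. There are two ways to pair neighboring cliques into communities, and both have $\mu=n/(3n-1)=\delta/2$.

As an illustration, take the network of Ref.~\cite{lf} with two cliques of $13$ vertices and a random subgraph of degree $100$, joined pairwise by single edges. For multiresolution modularity, the window of good resolutions found there closes when the random subgraph reaches about $230$ vertices. Let that subgraph be regular with $\omega\le0.21$, as is typical, and let the three edges have distinct endpoints. Then $\mu=\nu=1/13$, and we can take $\delta=0.729$. Every $\lambda\in[0.55,0.78]$ satisfies Eq.~(\ref{window}), however large the random subgraph is.

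\section{Recovery on benchmark graphs}
\label{s3}

Theorem~\ref{t1} already covers LFR graphs with low mixing. For instance, if $\mu\le0.1$ and $\omega\le1/2$, the value $\lambda=0.6$ works for every distribution of community sizes. To go beyond $\mu=1/2$ we must use the randomness of the external edges.

We use the following version of the benchmark. We are given degrees $k_v\ge k$, a partition into communities and a mixing parameter $\mu_0=1-\rho\in[0,1)$. Each vertex has $d_v\le k_v$ external stubs, where $|d_v-\mu_0k_v|\le1$ and $\sum_vd_v$ is even. Each community carries an arbitrary fixed graph with degrees $k_v-d_v$, whose random walk has second eigenvalue at most $\omega$. The external stubs are then matched uniformly at random. As in Ref.~\cite{abcd}, a matched pair that falls inside a community is kept; so are loops and multiple edges. Some assumption like the one on $\omega$ is necessary, since a planted community could otherwise be disconnected.

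Equation~(\ref{pair}) shows that, with uniform mixing $\mu_0$, adjacent communities without a common outside neighbor merge when $\lambda\rho<1/2$. On the other side, dissolving a community $C$ of a simple graph into singletons raises $2M\Qt$ by at least $\sum_{w\in C}\rho k_w[\lambda(\rho-1/k_w)-1]$. This is positive when $\lambda(\rho-1/k)>1$. For large degrees, the best window that one can hope for in general is therefore $1/2<\lambda\rho<1$. All of it is attained.

\begin{theorem}
\label{t2}
For every $\epsilon\in(0,1/4)$ there is $c>0$ with the following property. Suppose that
\begin{equation}
\omega\le c,\qquad \rho^2k\ge\frac1c,\qquad
\frac{\vol C}{2M}\le c\rho^4N^{-1/(c\rho^2k)}\quad\text{for every community }C .
\label{bench}
\end{equation}
Then, with probability tending to $1$ as $N\to\infty$, $\Qt$ recovers the planted partition for all $\lambda$ with $\frac12+\epsilon\le\lambda\rho\le1-\epsilon$.
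\end{theorem}

All parameters except $\epsilon$ may depend on $N$. There is no upper bound on the degrees and no further lower bound on the sizes. For fixed $\mu_0<1$ and large but bounded degrees, communities of bounded size may coexist with communities of $N^{0.99}$ vertices. For $k\ge\ln N$, a community may hold a fixed fraction of the graph. If $\epsilon\le\mu_0\le1/2-\epsilon$, one can simply take $\lambda=1$.

We first prove a deterministic statement, and then check its hypotheses on the benchmark.

\subsection{External edges without structure}

Let $e_{\rm out}(S,T)$ denote the part of $e(S,T)$ that comes from external edges.

\begin{proposition}
\label{p1}
For every $\epsilon\in(0,1/4)$ there is $\alpha>0$ with the following property. Let $0<\rho\le1$, and suppose that
\begin{enumerate}
\item[(i)] $|1-\mu_v-\rho|\le\alpha\rho$ for all $v$, $\ \delta\ge(1-\alpha)\rho$ and $\nu\le\alpha\rho^2$;
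\item[(ii)] for some number $p$, all vertex sets $T$ satisfy $|e_{\rm out}(T,T)-p(\vol T)^2|\le\alpha\rho\vol T$.
\end{enumerate}
If $\frac12+\epsilon\le\lambda\rho\le1-\epsilon$, every partition has $\Delta\ge\epsilon\rho(I+U)/10$. In particular $\Qt$ recovers the planted partition.
\end{proposition}

\begin{proof}
Let $t=2-1/(\lambda\rho)$, which lies in $[\epsilon,1-\epsilon]$, and let $t'=t-t(1-t)/4\ge3t/4$. We take $\alpha<\epsilon/4$. By (i),
\begin{equation}
|2\tau_v-t\rho|\le2\alpha\rho,\qquad x_v\le(1+\alpha)\rho,\qquad \mu\nu/\delta\le2\alpha\rho .
\label{basic}
\end{equation}
Fix a partition, and write $h_S(v)$ for the coordinate of $h(v)$ along the cluster $S$. It equals $x_v$ if $v\in S$. The other coordinates are nonpositive and sum to $-x_v$.

Let $B=\{v:x_v>t\rho/4\}$, so that $\vol B\le4I/(t\rho)$. Write $b(v)=b'(v)+b''(v)$, where $b''$ collects the external neighbors in $B$ and $b'$ the others. We treat the two parts separately.

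\emph{Neighbors in $B$.} With $e_{\rm out}(T)=e_{\rm out}(T,T)$, we have
\[
2e_{\rm out}(T,T')=e_{\rm out}(T\cup T')+e_{\rm out}(T\cap T')-e_{\rm out}(T\setminus T')-e_{\rm out}(T'\setminus T).
\]
So (ii) implies $|e_{\rm out}(T,T')-p\vol T\vol T'|\le\alpha\rho(\vol T+\vol T')$. We apply this to
\[
\langle h,b''\rangle=\sum_S\int_0^{2\rho}\big[e_{\rm out}(\{h_S>\xi\},S\cap B)-e_{\rm out}(\{h_S<-\xi\},S\cap B)\big]\,d\xi .
\]
The terms proportional to $p$ cancel, because $\sum_vk_vh_S(v)=0$. Since $\sum_S|h_S(v)|=2x_v$, we are left with
\begin{equation}
|\langle h,b''\rangle|\le\alpha\rho\,(2I+4\rho\vol B)\le18\alpha\rho I/\epsilon .
\label{inB}
\end{equation}

\emph{Neighbors outside $B$.} Let $w_v=b'(v)\cdot f(v)$. The signs of the coordinates of $h(v)$ give $h(v)\cdot b'(v)\le x_vw_v$. Each community contributes at most $\nu$ to $w_v$, so $m_v\ge w_v^2-\nu w_v$. An uncut external edge between $B$ and its complement is counted in $U$ from both ends, so
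\[
U\ge\sum_{v\notin B}k_vw_v+2\sum_{v\in B}k_vw_v .
\]
For $v\notin B$ we have $t'\rho w_v-2x_vw_v+m_v\ge0$, since $2x_v\le t\rho/2$. For $v\in B$, minimizing over $w_v\ge0$ gives
\[
2t'\rho w_v-2x_vw_v+m_v\ge-\max\{x_v-t'\rho+\nu/2,\,0\}^2\ge-(1-t'+2\alpha)^2x_v^2 .
\]
The last step uses $\nu\le\alpha\rho$ and $x_v\le(1+\alpha)\rho$. As $x_v\le|h(v)|$, summation yields
\begin{equation}
t'\rho U-2\langle h,b'\rangle+\sum_vk_vm_v\ge-(1-t'+2\alpha)^2\|h\|^2 .
\label{outB}
\end{equation}

We insert Eqs.~(\ref{split2}) and (\ref{basic})--(\ref{outB}) in Eq.~(\ref{Delta}), and then use Eq.~(\ref{split1}):
\[
\frac{\Delta}{\rho}\ge\Big\{(1-\alpha)\big[1-(1-t'+2\alpha)^2\big]-t-4\alpha-\frac{36\alpha}{\epsilon}\Big\}I+(t-t'-2\alpha)U .
\]
At $\alpha=0$ the two coefficients are $2t'-t'^2-t\ge t(1-t)/2$ and $t(1-t)/4$. Both are at least $3\epsilon/16$. For small enough $\alpha$ they exceed $\epsilon/10$, uniformly in $t$.
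\end{proof}

\subsection{Random external edges}

The next discrepancy estimate is of a standard kind. We include a proof because the degrees are arbitrary. Its tail bound is the known one for ultra log-concave variables~\cite{ulc}.

\begin{lemma}
\label{l1}
Give $d_v\ge d\ge1$ stubs to each of $N$ vertices, and match all $D=\sum_vd_v$ stubs uniformly at random. Let $e_0$ be the function $e$ of the resulting graph, and let $d(T)=\sum_{v\in T}d_v$. With probability tending to $1$ as $N\to\infty$, uniformly in the $d_v$, all vertex sets $T$ satisfy
\[
|e_0(T,T)-d(T)^2/D|\le4d(T)/\sqrt d .
\]
\end{lemma}

\begin{proof}
Both terms on the left lie in $[0,d(T)]$, so we may assume $d\ge16$. Their difference is the same for $T$ and its complement, so we may assume $0<n=d(T)\le D/2$.

Let $Y=e_0(T,T)/2$. Its mean is $\Ex Y=n(n-1)/[2(D-1)]$, so $0\le n^2/D-2\Ex Y\le n/D$. Counting matchings gives
\[
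(j+1)\Pr(Y=j+1)=r_j\Pr(Y=j),\qquad r_j=\frac{(n-2j)(n-2j-1)}{2(D-2n+2j+2)},
\]
for $0\le j\le\lfloor n/2\rfloor$. Hence $\Ex r_Y=\Ex Y$ and $\Ex[Ye^{\xi Y}]=e^\xi\,\Ex[r_Ye^{\xi Y}]$. Since $r_j$ is nonincreasing, Chebyshev's association inequality shows that the derivative of $\ln\Ex e^{\xi Y}$ is at most $e^\xi\Ex Y$ for $\xi\ge0$, and at least $e^\xi\Ex Y$ for $\xi\le0$. So $\ln\Ex e^{\xi Y}\le(e^\xi-1)\Ex Y$ for all $\xi$, and $Y$ obeys the Chernoff bound of a Poisson variable,
\[
\Pr(|Y-\Ex Y|\ge y)\le2\exp\big[-\tfrac y2\ln(1+y/\Ex Y)\big].
\]

Take $y=\zeta n$ with $\zeta=\sqrt{3/d}<1/2$. By concavity, $\ln(1+2\zeta D/n)\ge2\zeta\ln(1+D/n)$, so the probability is at most $2(1+D/n)^{-\zeta^2n}$. This expression decreases in $n$ and in $D$. If $|T|=j$, then $n\ge dj$ and $D\ge dN$, and it is at most $2(1+N/j)^{-3j}$.

There are at most $(eN/j)^j\le(1+N/j)^{2j}$ sets of size $j$. The total failure probability is thus at most $2\sum_{j=1}^N(1+N/j)^{-j}$. This tends to zero, because each term does and the $j$th is at most $2^{-j}$. Outside the failure event, the deviation is at most $2\zeta n+n/D\le4n/\sqrt d$.
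\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Take $\alpha$ from Proposition~\ref{p1}, put $\nu_0=\alpha\rho^2/4$, and let $c$ be sufficiently small in terms of $\alpha$. Note that $1/k\le c\rho^2\le\nu_0/2$. We claim that, with probability tending to $1$, the matching has two properties:
\begin{enumerate}
\item[(A)] for some $p$, all sets $T$ satisfy $|e_0(T,T)-p(\vol T)^2|\le\frac12\alpha\rho\vol T$;
\item[(B)] no vertex $v$ has more than $\nu_0k_v$ stubs matched into a single community, its own included.
\end{enumerate}
If $\mu_0\le\nu_0/2$, then $d_v\le\nu_0k_v$, and both hold with $p=0$. Otherwise $\mu_0k\ge\alpha/(8c)\ge2$, so $\mu_0k_v/2\le d_v\le2\mu_0k_v$.

In this case the error in Lemma~\ref{l1} is at most $12\vol T/\sqrt k$. Moreover $|d(T)-\mu_0\vol T|\le\vol T/k$, so replacing $d(T)^2/D$ by $(\mu_0\vol T)^2/D$ costs at most $3\vol T/k$. As $15/\sqrt k\le15\sqrt c\,\rho\le\alpha\rho/2$, this proves (A).

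For (B), every community holds at most a fraction $\pi=4c\rho^4N^{-1/(c\rho^2k)}$ of the stubs. Fix a vertex $v$, a community $C$, and $j=\lceil\nu_0k_v\rceil$ stubs of $v$. Reveal their partners one at a time, skipping stubs that are already matched. This takes at least $\lceil j/2\rceil$ steps. In each of the first $\lceil j/2\rceil$ steps there are at least $D-j\ge D/2$ candidates. So all the partners lie in $C$ with probability at most $(2\pi)^{j/2}$. The stubs can be chosen in at most $(e/\nu_0)^j$ ways. Hence (B) fails for the pair $v,C$ with probability at most
\[
\big(2e^2\pi/\nu_0^2\big)^{j/2}\le N^{-j/(2c\rho^2k)}\le N^{-\alpha/(8c)}\le N^{-3}.
\]
There are at most $N^2$ pairs, which proves the claim.

It remains to check the hypotheses of Proposition~\ref{p1}. By (B), $\nu\le\nu_0$ and $|\mu_v-\mu_0|\le\nu_0+1/k\le\alpha\rho$. Matched pairs inside a community only increase the left side of Eq.~(\ref{gap}), so we can take $\delta=(1-c)(\rho-1/k)\ge(1-\alpha)\rho$. This gives (i). By (B) again, $0\le e_0(T,T)-e_{\rm out}(T,T)\le\nu_0\vol T$. Together with (A), this gives (ii).
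\end{proof}

\section{Graphs with homeless vertices}
\label{s4}

\subsection{Potts models of finite range}

So far every vertex has belonged to a community. We now allow a few homeless vertices, which a method may place wherever it likes.

Suppose that the coupling of two vertices is computed from their neighborhoods of some fixed radius, apart from a null model that depends on the degrees and has adjustable strength. On a $k$-regular graph of large girth, the coupling then depends only on the distance $d(u,v)$, and it is the same for all distant pairs. We therefore define a \emph{Potts model of range $r$} on such graphs as a function, to be maximized, of the form
\begin{equation}
H=\sum_{u\ne v}\big(a_{d(u,v)}-\gamma\big)X_{uv},\qquad |a_j|\le1,\quad a_j=0\ \text{ for }j>r,\quad\gamma\ge0 .
\label{H}
\end{equation}
The $a_j$ may have either sign, and their bound is only a normalization. For disjoint sets let $W(S,T)=\sum_{u\in S,v\in T}a_{d(u,v)}$, and put $F(T)=W(T,T^c)$. The model has \emph{cohesion} $\chi>0$ if $F(T)\ge\chi|T|$ for all finite subsets $T$ of the infinite $k$-regular tree. Without this property, groups can be detached from a tree-like community at a cost per vertex that is negative or arbitrarily small.

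The models of Refs.~\cite{rb,afg,rn,traag} have $r=1$, $a_1=1$ and cohesion $k-2$. For $\Qt$, with $a_1=1$ and $a_2=-\lambda/k$, one finds $F(T)=\lambda[\|1_T-P1_T\|^2-2\theta\cut T]$. On the tree $P$ has norm $2\sqrt{k-1}/k$ and $\cut T\ge(k-2)|T|$. So $\Qt$ has positive cohesion when $2\theta<1-2\sqrt{k-1}/k$.

\begin{theorem}
\label{t3}
Fix $k\ge3$, $r\ge1$ and $\chi>0$. There are constants $\epsilon>0$ and $K$ such that the following holds for all even $s\ge K$ and even $L\ge Ks^2$. There is a $k$-regular graph of girth larger than $4r$, made of at most $K$ homeless vertices, at most $K$ communities of size $s$ and one community of size $L$, with these properties.
\begin{enumerate}
\item[(a)] Each community has at most two external edges. Up to one missing edge, it is a $k$-regular graph with $\omega\le2\sqrt{k-1}/k+0.01$.
\item[(b)] Take any Potts model of range $r$ and cohesion $\chi$, with any $\gamma\ge0$. Each of its optimal partitions misses some community $C$, in the sense that $|S\triangle C|>\epsilon|C|$ for all clusters $S$.
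\end{enumerate}
\end{theorem}

The idea is to attach many communities to the leaves of a tree of homeless vertices. The center of the tree cannot stay apart, and no single community can afford to reach it.

\begin{proof}
\emph{The graph.} Let $\Lambda=k^{r+1}$, which bounds the size of a ball of radius $r$. Choose integers $g>\max\{4r,24\Lambda^3/\chi\}$ and $\ell\ge r(1+12\Lambda^2/\chi)$.

We use two known facts about large random $k$-regular graphs. They have girth at least $g$ with probability bounded away from zero~\cite{bollobas}. Also, there is $\epsilon_1\in(0,1)$, depending on $k$ and $g$, such that with probability tending to $1$ every set $T$ holding at most a fraction $\epsilon_1$ of the vertices spans at most $(1+1/g)|T|$ edges~\cite{hlw}. By Friedman's theorem, graphs with both properties and with the eigenvalue bound in (a) exist for all large even sizes. Fix one with $s$ vertices and one with $L$ vertices, and put $\epsilon=\epsilon_1/(2\Lambda)$.

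The homeless vertices form a ball of radius $\ell$, with center $o$, in the $k$-regular tree. Its leaves have $k(k-1)^\ell$ free stubs, which we group in pairs. For each pair we take a copy of the graph with $s$ vertices, delete one edge, and attach its two endpoints to the two stubs. We call these endpoints the \emph{ports} of the community. The resulting graph $\Gamma$ is $k$-regular and has girth at least $g$. The large community is a separate component.

\emph{Thin sets.} Call $T\subseteq\Gamma$ \emph{thin} if $|T\cap C|\le\epsilon s$ for every small community $C$. We claim that thin sets satisfy
\begin{equation}
F(T)\ge\chi|T|/2 .
\label{thin}
\end{equation}
Let $Y$ be the set of vertices within distance $r$ of $T$. Then $|Y|\le\Lambda|T|$, and $|Y\cap C|\le\Lambda(\epsilon s+2)\le\epsilon_1s$ for large $s$. Consider a component of $Y\cap C$ with $j$ vertices. If it contains a cycle, then $j\ge g$, and deleting at most $j/g+1\le2j/g$ edges turns it into a tree. If it contains both ports, then again $j\ge g$, and we delete the external edge at one port. So at most $3|Y|/g$ deletions turn the subgraph on $Y$ into a forest.

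Embed this forest in the $k$-regular tree, and let $T'$ be the image of $T$. A vertex of $T$ whose ball of radius $r$ contains no endpoint of a deleted edge contributes equally to $F(T)$ and $F(T')$. There are at most $6\Lambda|Y|/g$ other vertices in $T$, and for each of them the two contributions differ by at most $2\Lambda$. Hence $F(T)\ge\chi|T|-12\Lambda^3|T|/g$, which proves Eq.~(\ref{thin}).

\emph{The large community.} Suppose that an optimal partition has, for every community $C$, a cluster $S_C$ with $|S_C\triangle C|\le\epsilon|C|$. Turning a vertex of a cluster $S$ into a singleton cannot raise $H$, so $\gamma(|S|-1)\le\Lambda$. The cluster of the large community then gives $\gamma\le2\Lambda/L$. Since $|\Gamma|=O(s)$ and $L\ge Ks^2$, for large $K$ we have
\begin{equation}
\gamma|\Gamma|^2<\chi/2 .
\label{small}
\end{equation}
Dividing clusters between the two components does not lower $H$ or spoil the approximations. So we may assume that $\Gamma$ is a union of clusters.

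\emph{The center of the tree.} Let $S$ be the cluster of $o$. Call a nonempty $T\subseteq S$ \emph{detached} if no vertex of $S\setminus T$ is within distance $r$ of $T$. Moving such a set to another cluster $S'\subseteq\Gamma$ cannot raise $H$, so $W(T,S')\le\gamma|T||S'|$. Summing over $S'$ and using Eq.~(\ref{small}), we get $F(T)<\chi/2$. By Eq.~(\ref{thin}), no detached set is thin.

The set $S$ itself is detached. So it has more than $\epsilon s$ vertices in some small community $C$, and therefore $S=S_C$. The sets $S^+=S\setminus C$ and $S^-=C\setminus S$ are thin. A pair of vertices inside $C$ is separated by $S$ exactly when it is separated by $S^-$. A pair outside $C$ is separated by $S$ exactly when it is separated by $S^+$. At most $2\Lambda^2$ other pairs are within distance $r$, since both of their vertices must be within distance $r$ of the same port. Thus
\[
\chi/2>F(S)\ge F(S^+)+F(S^-)-6\Lambda^2\ge\chi|S^+|/2-6\Lambda^2,
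\]
and so $r|S^+|<\ell$.

Let $T$ be the set of vertices that can be reached from $o$ by jumps of length at most $r$ within $S$. It is detached. It cannot meet $C$, because $C$ is at distance $\ell+1>r|S^+|$ from $o$. Hence $T\subseteq S^+$, so $T$ is also thin. This is a contradiction.
\end{proof}

\subsection{Beyond Potts models}

Theorem~\ref{t3} does not extend to all global quality functions. Let $\phi(S)=\cut S/\vol S$ be the conductance of $S$, and consider
\begin{equation}
\Phi_\theta=\sum_S\psi(S),\qquad\psi(S)=\max\{\theta-\phi(S),0\},\quad\psi(\emptyset)=0 .
\end{equation}
This is a truncated relative of the normalized cut, of modularity density~\cite{li} and of the persistence function of Ref.~\cite{avellone}. It finds each well separated expander, whatever the rest of the graph looks like.

\begin{proposition}
\label{p2}
Let $C$ be a set of vertices with gap $\delta$ in an arbitrary graph. Suppose that every vertex, inside or outside $C$, has at most a fraction $\mu$ of its edges across the boundary of $C$. If $4\mu<\theta<\delta/2-\mu$, then $C$ is a cluster of every partition that maximizes $\Phi_\theta$.
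\end{proposition}

\begin{proof}
By Eq.~(\ref{gap}), a set $T\subseteq C$ with at most half the volume of $C$ has $e(T,C\setminus T)\ge\frac\delta2\vol T\ge(\theta+\mu)\vol T$. Given a partition that does not contain $C$, replace each cluster $S$ by $S'=S\setminus C$ and add the cluster $C$. We show that this raises $\Phi_\theta$. Note that $\psi(C)\ge\theta-\mu>0$.

Suppose that $T=S\cap C$ has at most half the volume of $C$. Then
\[
\cut S\ge\cut S'+e(T,C\setminus T)-e(T,S')\ge\cut S'+\theta\vol T .
\]
So $\theta\vol S-\cut S\le\theta\vol S'-\cut S'$, which gives $\psi(S)\le\psi(S')$. If all clusters are of this kind, we are done.

Otherwise exactly one cluster $S\ne C$ holds more than half the volume of $C$, and we need $\psi(S)<\psi(C)+\psi(S')$. If $S'\neq\emptyset$ and $\phi(S')\le3\mu$, the right side is at least $2\theta-4\mu>\theta\ge\psi(S)$. In the remaining case let $T=C\setminus S$. Then
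\[
\cut S\ge\cut(C\cup S')+\theta\vol T\ge\cut C+\cut S'-2\mu\vol S'+\theta\vol T>\cut C+\mu\vol S' .
\]
The last step is strict because $S'$ or $T$ is nonempty. Since $\phi(C)\le\mu$, the right side is at least $\phi(C)\vol S$. So $\phi(S)>\phi(C)$ and $\psi(S)<\psi(C)$.
\end{proof}

For $k\ge100$ the communities of Theorem~\ref{t3} satisfy these hypotheses with $\mu=2/k$, $\delta=1-\omega-2/k$ and $\theta=1/4$. So $\Phi_{1/4}$ finds all of them exactly.

\section{Conclusions}
\label{s5}

Simultaneous merging and splitting is not a necessary consequence of global optimization. In multiresolution modularity, the attraction between two groups grows with the number of edges between them, while the repulsion grows with the product of their sizes. Their balance therefore selects a scale. With the two-step null model both forces act near the boundary, and the resolution parameter selects a level of mixing. When every vertex belongs to a well separated expander, a single value of the parameter then works for all sizes.

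The conjecture of Lancichinetti and Fortunato does hold in a precise restricted form. In the presence of homeless vertices, every Potts model of finite range and positive cohesion can fail, at all strengths of the null model, once the largest community size exceeds a constant times the square of the smallest. Proposition~\ref{p2} shows that one can remove this limit by leaving the Potts class.

Some restrictions should be kept in mind. Exact recovery uses a bound on the mixing of each vertex. The LFR benchmark provides such a bound, but sparse block models with independent edges do not. The constant $c$ of Theorem~\ref{t2} has not been optimized, and that theorem is not meant for the small degrees common in simulations. Polynomial time is proved only under the hypotheses of Theorem~\ref{t1}. It remains to be seen how close the usual greedy heuristics come to the optimum of $\Qt$, and how the function performs on real networks.

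\end{document}
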